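\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\card}[1]{\left\vert #1 \right\vert}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator{\imp}{imp}

\title{Calibration from Everyone Else's Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions are often judged by whether they match the realized outcomes within many overlapping groups. On $N$ individuals, even the true probabilities can miss a group's total by order $\sqrt N$. Copying the outcomes removes this error, but predicts nothing. We study the case in between. A rule is \emph{impartial} if each individual's prediction may depend on every outcome except her own.

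We show that an efficient impartial rule can match the totals of any $m$ groups to within $O(\sqrt m\log 2m)$, on every outcome vector and for every $N$. More generally, for every collection of groups, the best error achievable on all subpopulations equals the collection's \emph{hereditary discrepancy}, up to factors polylogarithmic in $m$. The rule can also post-process a given predictor, at a cost in total squared error nearly linear in the rank of the collection.

Calibration behaves differently. The optimal impartial error is $\Theta(\sqrt N)$ for one group and $\Theta(N^{2/3})$ for polynomially many groups. Deterministic rules attain both rates on every outcome vector, which is impossible for a forecaster who sees only past outcomes.
\end{abstract}

\section{Introduction}

Suppose that at the end of a year, a lender assigns each of its loans an expected repayment rate, against which the loan's actual performance will be judged. The lender wants these expectations to add up correctly. In every region, age bracket, protected community, and other group of interest, the expected number of repayments should be close to the actual number. The lender also wants no loan to influence its own benchmark, since otherwise a default partly excuses itself.

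Either requirement is easy to meet alone. A model fitted to the year's data can match every group total, but each fitted value depends on the corresponding outcome. A model fixed in advance has no such dependence, but it misses the totals because of chance, even if the model is correct. This paper asks how well the two requirements can be met together.

\subsection{Overview of our contributions}

We work in the setting of H\'ebert-Johnson, Kim, Reingold, and Rothblum \cite{HKRR}. They introduced two guarantees for a collection $\C$ of overlapping sets: accuracy in expectation on each set (multi-AE, now usually called multiaccuracy), and calibration on each set (multicalibration). We determine how well each can hold, with respect to realized outcomes, when no one's prediction uses her own outcome. To our knowledge, the question has not been considered before.

For multi-AE, the error need not grow with the population at all. It is governed by the hereditary discrepancy of $\C$, which measures how evenly any subpopulation can be split in two. For calibration, the error must grow with the population, and we find its order up to a constant factor.

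\paragraph{Organization.} Section~\ref{sec:setting} explains the question, and Section~\ref{sec:results} states the answers. Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:techniques} outlines the proofs.

\subsection{Hindsight, impartiality, and observable calibration}
\label{sec:setting}

\paragraph{High-level setting.} There is a population $\X$ of $N$ individuals, with outcomes $o\in\set{0,1}^N$. In \cite{HKRR}, outcomes are drawn from a benchmark $p^*$, and calibration with respect to $p^*$ is distinguished from \emph{observable} calibration with respect to $o$. The observable notion remains meaningful when outcomes are arbitrarily dependent. It is the one we study.

\paragraph{Hindsight.} Using an example about rain in two cities, \cite{HKRR} argue that a predictor should not be held to groups that can be recognized only afterwards, such as the days that turned out sunny. Membership in such a group depends on the very outcome being predicted. This suggests a minimal restriction on hindsight: withhold that one outcome, and allow all the others. We call a rule \emph{impartial} if $x_i$ does not depend on $o_i$.

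\paragraph{Accuracy in expectation.} For one group, predict for each member the average outcome of the other members. This rule is impartial and matches the total exactly. For overlapping groups, we could apply it within each region of their Venn diagram. But $m$ groups may cut out $2^m$ regions, so every individual may be alone in hers.

\paragraph{Calibration.} The same rule is badly calibrated. If half the outcomes are $1$, then all individuals with outcome $1$ receive a value just below $1/2$, and all others receive a value just above it. The predictions sort the population perfectly by outcome, although none of them used its own.

\subsection{Our Results}
\label{sec:results}

We count errors in numbers of individuals. The \emph{multi-AE error} and the \emph{multicalibration error} of predictions $x$ on outcomes $o$ are, respectively,
\[
\max_{S\in\C}\Big|\sum_{i\in S}(o_i-x_i)\Big|
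\qquad\text{and}\qquad
\max_{S\in\C}\ \sum_v\Big|\sum_{i\in S:\,x_i=v}(o_i-v)\Big|.
\]
Write $m=\card{\C}$, and let $\gamma_2(\C)$ be the factorization norm of the incidence matrix of $\C$ (Definition~\ref{def:gamma}). If each individual belongs to at most $\Delta$ sets, then $\gamma_2(\C)\le\sqrt\Delta\le\sqrt m$.

\begin{result}
\label{result:AE}
For every $\C$, there is a deterministic impartial rule whose multi-AE error is $O(\gamma_2(\C)\log 2m)$ on every outcome vector. Such a rule can be constructed in randomized time $\mathrm{poly}(N,m)$ and evaluated in time $\mathrm{poly}(N,m)$.
\end{result}

For comparison, online forecasting gives impartial rules with error $O(\sqrt{N\log 2m})$. Even $p^*$ has expected error $\Omega(\sqrt N)$ on a single group of fair coins. If the groups are the values of a fixed number of categorical attributes, Theorem~\ref{result:AE} gives $O(\log 2m)$.

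The bound is nearly optimal for every collection. Let $\imp(\C)$ be the least $E$ such that every subpopulation has an impartial rule with multi-AE error at most $E$ on all outcomes. Passing to subpopulations excludes a degenerate case: if everyone has a twin in the same groups, twins can exchange outcomes and incur no error.

\begin{result}
\label{result:disc}
For every $\C$,
\[
\Omega\Big(\frac{\herdisc(\C)}{\log 2m}\Big)\le\imp(\C)\le O\big(\herdisc(\C)\log^2 2m\big).
\]
\end{result}

Next we turn to calibration, where the error due to chance cannot be removed.

\begin{result}
\label{result:cal}
For $\C=\set{\X}$, a deterministic impartial rule has multicalibration error $O(\sqrt N)$ on every outcome vector. For any $\C$, one has error $O(N^{2/3}+\sqrt{N\log m})$ on every outcome vector.

Conversely, every impartial rule has expected error $\Omega(\sqrt N)$ for $\C=\set{\X}$, and $\Omega(N^{2/3})$ for some collection of $O(N^{2/3})$ sets. These lower bounds hold for randomized rules, with independent outcomes drawn from a suitable known $p^*$.
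\end{result}

On the instances in the lower bounds, $p^*$ itself is optimal up to a constant factor. The upper bounds show that the outcomes of others suffice to reach these rates with no knowledge of $p^*$, no independence, and no randomness. Our rule for one group is an explicit formula. For general $\C$ we prove existence, and we do not know how to evaluate such a rule in polynomial time.

Finally, matching totals is of little use if it ruins the predictions. We show that it can be done as a post-processing step. Let $d\le m$ be the rank of the incidence matrix.

\begin{result}
\label{result:accuracy}
For every $\C$ and every fixed predictor $h\in[0,1]^N$, there is a deterministic impartial rule $x$ that, on every $o$, has multi-AE error $O(\gamma_2(\C)\log(mN))$ and satisfies
\[
\norm{x(o)-o}^2\le\norm{h-o}^2+O\big(d\log^6(mN)\big).
\]
If the outcomes are independent with means $p^*$, then also $\E\norm{x-p^*}^2\le\norm{h-p^*}^2+O(d\log^6(mN))$.
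\end{result}

\subsection{Related work}
\label{sec:related}

\paragraph{Online calibration.} An online forecaster predicts $o_i$ from $o_1,\dots,o_{i-1}$, and so is impartial. Deterministic online calibration is impossible \cite{Oakes}, while randomized online calibration is possible \cite{FV}. Its error for one group is $\Omega(N^{0.543})$ \cite{Dagan}, above the impartial rate. Online multicalibration \cite{GJNPR} has error $\tilde O(N^{2/3})$ for polynomially many groups \cite{NRRX,GMS}, and Collina, Lu, Noarov, and Roth \cite{CLNR} showed that this exponent is optimal. Our general upper bound in Theorem~\ref{result:cal} rounds the standard online forecaster. Our lower bound borrows from \cite{CLNR} the use of evenly spaced probabilities and of groups defined by signs. It needs a different test, because an impartial rule can react to later outcomes.

\paragraph{Learning from samples.} Multicalibration with normalized error $\alpha$ takes $\tilde\Theta(\alpha^{-3})$ samples \cite{CLNR2}, even if the learned predictor must be deterministic \cite{NR}. Those guarantees hold with high probability over a random sample. Ours hold for every outcome vector, on the individuals whose outcomes were used.

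\paragraph{Leave-one-out prediction.} An impartial rule is a fractional orientation of the edges of the cube $\set{0,1}^N$, as in the one-inclusion algorithm \cite{HLW}. That algorithm bounds the number of mistakes when $o$ comes from a concept class. We allow every $o$ and ask that mistakes cancel. In conformal prediction, Gibbs, Cherian, and Cand\`es \cite{GCC} obtain coverage error of order $d/n$ over a $d$-dimensional class, on average over $n$ training points. Corollary~\ref{cor:learning} is a guarantee of this kind for means, with $\gamma_2$ in place of dimension.

\paragraph{Impartial mechanisms and hat guessing.} The term ``impartial'' comes from mechanism design \cite{dCMT}. The same constraint appears in puzzles where each player sees all hats but her own. Section~\ref{sec:cal} uses two ideas from that literature: a counter in the style of Aggarwal et al.\ \cite{AFGHIS}, and the derandomization by the local lemma of Ben-Zwi, Newman, and Wolfovitz \cite{BNW}.

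\paragraph{Discrepancy and privacy.} Hereditary discrepancy also governs the error of differentially private counting queries \cite{MN,NTZ}. Those results do not directly give Theorem~\ref{result:AE}. Privacy makes the effect of $o_i$ on $x_i$ small, but removing that effect for all $N$ individuals can shift a total by $N$ times as much.

\subsection{Our Techniques}
\label{sec:techniques}

\paragraph{Halving the bias.} We reveal a random sample of outcomes and use it to estimate, without bias, the current error on each set. We then change the predictions of the \emph{unrevealed} individuals to cancel half of the estimate. The estimate can be off by $\sqrt N$, but this noise has mean zero, and our final rule averages over the samples. The difficulty is whether the requested change can be made while keeping predictions in $[0,1]$. Moving everyone halfway to her outcome would cancel half of the true error, and would leave her room to move in both directions. Our main lemma shows that this room absorbs the sampling noise, up to an error of about $\gamma_2$. The algorithm cannot compute this particular change, which depends on hidden outcomes. It finds one that is at least as good by linear programming.

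\paragraph{Colorings from mistakes.} On fair coins, an impartial prediction is off by $1/2$ on average. If all totals are nearly right, the mistakes form a fractional coloring of small discrepancy. Logarithmically many of these combine into a full coloring.

\paragraph{The cost of calibration.} To cancel a chance surplus of ones in a block, a rule must move its predictions away from $p^*$. We design a test that charges it for moving and also charges it for staying.

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} contains definitions. Sections~\ref{sec:AE}--\ref{sec:accuracy} prove Theorems~\ref{result:AE}--\ref{result:accuracy}, in order.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.} Let $\X=\set{1,\dots,N}$ with $N\ge2$, and assume $\C$ contains a nonempty set. Let $A\in\set{0,1}^{\C\times\X}$ be its incidence matrix, of rank $d$. For $R\subseteq\X$, we write $A_Rr$ for the vector with entries $\sum_{i\in S\cap R}r_i$. The entrywise product is denoted by $\circ$, and unmarked norms are Euclidean.

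\subsection{Impartiality and calibration}

\begin{definition}[Impartial rule]
A map $x:\set{0,1}^N\to[0,1]^N$ is \emph{impartial} if, for every $i$, the value $x_i(o)$ depends only on $o_{-i}=(o_j)_{j\ne i}$. A randomized impartial rule is a distribution over such maps.
\end{definition}

The multi-AE error is $\norm{A(o-x)}_\infty$. If it is at most $E$, then the average prediction is within $\alpha$ of the average outcome on every $S\in\C$ of size at least $E/\alpha$. Our multicalibration error is the usual $\ell_1$ form. Observable $\alpha$-calibration on $S$, as defined in \cite{HKRR}, implies error at most $2\alpha\card{S}$ on $S$. Conversely, by Markov's inequality, it follows from error at most $\alpha^2\card{S}$.

\subsection{Discrepancy}

\begin{definition}
\label{def:gamma}
The \emph{hereditary discrepancy} of $\C$ is
\[
\herdisc(\C)=\max_{W\subseteq\X}\ \min_{\chi\in\set{\pm1}^W}\norm{A_W\chi}_\infty.
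\]
The \emph{factorization norm} $\gamma_2=\gamma_2(\C)$ is the least number for which there are vectors with $A_{S,i}=\ip{b_S,u_i}$, $\norm{u_i}\le1$, and $\norm{b_S}\le\gamma_2$.
\end{definition}

We may take these vectors in $\R^d$: project the $u_i$ onto the span of the $b_S$, and then the $b_S$ onto the span of the new $u_i$. Note that $\gamma_2\ge1$. If every column of $A$ has at most $\Delta$ ones, then scaling the columns by $1/\sqrt\Delta$ shows $\gamma_2\le\sqrt\Delta$. We use two published results.

\begin{theorem}[\cite{MNT}]
\label{thm:MNT}
$\gamma_2(\C)\le O(\log 2m)\cdot\herdisc(\C)$.
\end{theorem}

\begin{theorem}[Matrix Chernoff bound \cite{Tropp}]
\label{thm:chernoff}
Let $Y$ be a finite sum of independent positive semidefinite $d\times d$ matrices, each of operator norm at most $1/a$, with $\E Y=I$. Then $Y\succeq I/2$ except with probability $de^{-a/8}$.
\end{theorem}

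\section{Constructing impartial multi-AE rules}
\label{sec:AE}

This section proves Theorem~\ref{result:AE}. We first show that unrevealed individuals can absorb sampling noise. We then give the algorithm, bound its running time, and derive a consequence for learning.

\subsection{Absorbing the noise of a random sample}

The next lemma says that a rescaled random sample can be matched by the unsampled individuals, with weights in $[0,2]$. We find the weights by ridge regression. The use of leverage scores follows randomized linear algebra (e.g., \cite{AM}).

\begin{lemma}
\label{lem:absorb}
Let $R\subseteq\X$, $r\in[-1,1]^R$, and $K\ge2$. Form $F\subseteq R$ by including each individual independently with probability $1/K$, and let $R'=R\setminus F$. For $t>0$, put $\ell=t+\ln(36K^2m)$. With probability at least $1-e^{-t}$, there is $\delta\in[-1,1]^{R'}$ such that
\[
\norm{(K-1)A_Fr-A_{R'}\big((1+\delta)\circ r\big)}_\infty\le12K^2\gamma_2\ell
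\qquad\text{and}\qquad
\norm{\delta}^2\le8K^2d\ell.
\]
\end{lemma}

\begin{proof}
Let $z_i=r_iu_i$, so that $\norm{z_i}\le1$. Let $\xi_i=K-1$ for $i\in F$ and $\xi_i=-1$ for $i\in R'$. The $\xi_i$ are independent and have mean zero. The entry at $S$ of the vector to be bounded is
\begin{equation}
\label{eq:entry}
\Big\langle b_S,\ \sum_{i\in R}\xi_iz_i-\sum_{j\in R'}\delta_jz_j\Big\rangle.
\end{equation}
Split $R$ into $R^1$ and $R^2$ using independent fair coins, which serve only the analysis. We cancel the noise $w=\sum_{i\in R^1}\xi_iz_i$ using the individuals in $G=R^2\cap R'$. The noise of $R^2$ is cancelled symmetrically, using $R^1\cap R'$.

Set $a=8K^2\ell$ and define
\[
V=\sum_{i\in R}z_iz_i^\top,\qquad M=aI+\sum_{j\in G}z_jz_j^\top.
\]
Individuals enter $G$ independently with probability at least $1/4$, so $\E M\succeq aI+V/4$. Write $aI$ as a sum of deterministic multiples of $I$, each at most $I$. After conjugating by $(\E M)^{-1/2}$, every summand of $M$ has norm at most $1/a$. By Theorem~\ref{thm:chernoff}, we have $V\preceq8M$ except with probability $de^{-a/8}\le de^{-\ell}$.

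Condition on the split and on $F\cap R^2$, and suppose $V\preceq8M$. This fixes $M$ and leaves the distribution of $(\xi_i)_{i\in R^1}$ unchanged. Each $\xi_i$ lies in an interval of length $K$. For any fixed nonzero vector $f$, Hoeffding's inequality therefore gives
\begin{equation}
\label{eq:hoeffding}
\Pr\big[\card{\ip{f,w}}>\tau\big]\le2\exp\Big(-\frac{\tau^2}{4K^2f^\top Mf}\Big).
\end{equation}
For $j\in G$, define $\delta_j=\ip{z_j,M^{-1}w}$. Then
\[
w-\sum_{j\in G}\delta_jz_j=w-(M-aI)M^{-1}w=aM^{-1}w.
\]
We apply \eqref{eq:hoeffding} three times.

\emph{The remaining error.} For $f=aM^{-1}b_S$, we have $f^\top Mf\le a\gamma_2^2$. Hence, except with probability $2me^{-\ell}$, every $S\in\C$ satisfies
\[
\card{\ip{b_S,aM^{-1}w}}\le2K\gamma_2\sqrt{a\ell}\le6K^2\gamma_2\ell.
\]

\emph{The range of $\delta$.} Let $q_j=z_j^\top M^{-1}z_j$. Then $q_j\le1/a$ and $\sum_{j\in G}q_j=\operatorname{tr}(I-aM^{-1})\le d$. If $q_j=0$, then $\delta_j=0$. Otherwise, taking $f=M^{-1}z_j$ gives
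\[
\Pr[\card{\delta_j}>1]\le2\Big(e^{-1/(8K^2q_j)}\Big)^2\le2\cdot e^{-\ell}\cdot8K^2q_j.
\]
Here we bounded one factor using $q_j\le1/a$, and the other using $e^{-1/s}\le s$. So all $\card{\delta_j}\le1$, except with probability $16K^2de^{-\ell}$.

\emph{The norm of $\delta$.} Each column $f$ of $M^{-1/2}$ has $f^\top Mf=1$. Except with probability $2de^{-\ell}$, we get
\[
\sum_{j\in G}\delta_j^2\le w^\top M^{-1}w\le4K^2d\ell.
\]

Since $d\le m$ and $K\ge2$, the four failure probabilities sum to at most $18K^2me^{-\ell}=e^{-t}/2$. The symmetric argument defines $\delta$ on $R^1\cap R'$. Adding the two contributions to \eqref{eq:entry} and to $\norm{\delta}^2$ proves the lemma.
\end{proof}

\subsection{The impartial rule}

Algorithm~1 maintains the set $R$ of individuals whose outcomes it has not read, along with predictions $y$ for them. Its steps are numbered downwards. Early steps use very small samples, since their errors will be halved many times. In this section we take $h\equiv1/2$ and all $\rho_k=0$. Other choices are used in Section~\ref{sec:accuracy}.

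\begin{figure}[ht]
\noindent\textbf{Algorithm 1} -- An impartial multi-AE rule on $\C$

\smallskip
\noindent\fbox{\parbox{0.97\textwidth}{
Let $h\in[0,1]^N$, let $T=\lceil\log_2N\rceil$, and let $\rho_1,\dots,\rho_T\ge0$.
\begin{itemize}
\item Initialize $R=\X$ and $y=h$.
\item For $k=T,T-1,\dots,1$, with $K_k=(k+1)^2$:
\begin{itemize}
\item Put each $i\in R$ into $F$ independently with probability $1/K_k$. Let $R'=R\setminus F$.
\item Read the outcomes in $F$. For $y'\in[0,1]^{R'}$, define
\[
\eta(y')=A_{R'}(y'-y)-\tfrac{K_k-1}{2}\,A_F(o-y).
\]
\item Let $\varepsilon_k=\min_{y'}\norm{\eta(y')}_\infty$. Among all $y'$ with $\norm{\eta(y')}_\infty\le\max\set{\varepsilon_k,\rho_k}$, take the one closest to $y|_{R'}$ in Euclidean distance.
\item Update $R\gets R'$ and $y\gets y'$.
\end{itemize}
\item The rule is $x_i(o)=\E[\,y_i\mid i\in R\,]$, for the final $R$ and $y$.
\end{itemize}}}
\end{figure}

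The expectation is over the algorithm's coins, so $x$ is deterministic. The coins alone decide whether $i$ lies in the final $R$, and in that event $o_i$ is never read. Hence $x$ is impartial.

Let $\pi_k$ be the probability that a given individual is still in $R$ after step $k$, with $\pi_{T+1}=1$. Then
\[
\pi_k=\prod_{j=k}^T\Big(1-\frac1{(j+1)^2}\Big)\ge\frac12.
\]

\begin{lemma}
\label{lem:bias}
For every $o$, we have $\norm{A(o-x(o))}_\infty\le O(\gamma_2\log2m)+4\sum_{k=1}^T2^{-k}\rho_k$.
\end{lemma}

\begin{proof}
Condition on the state $(R,y)$ before step $k$, and let $r=o-y$. Given $\delta$ from Lemma~\ref{lem:absorb}, consider
\begin{equation}
\label{eq:witness}
y^\dagger=y+\tfrac12(1+\delta)\circ r\qquad\text{on }R'.
\end{equation}
Each $y_j^\dagger$ lies between $y_j$ and $o_j$, so $y^\dagger\in[0,1]^{R'}$. Also, $\norm{\eta(y^\dagger)}_\infty\le6K_k^2\gamma_2\ell$. Thus, for every $t>0$,
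\begin{equation}
\label{eq:tail}
\Pr\Big[\varepsilon_k>6K_k^2\gamma_2\big(t+\ln(36K_k^2m)\big)\Big]\le e^{-t}.
\end{equation}
Integrating gives $\E\varepsilon_k\le6K_k^2\gamma_2(1+\ln(36K_k^2m))$.

Write $\eta_k=\eta(y')$ for the vector $y'$ that is chosen. By definition,
\[
A_{R'}(o-y')=A_{R'}r-\tfrac{K_k-1}2A_Fr-\eta_k.
\]
Given $(R,y)$, the first two terms on the right have total expectation $\frac12(1-1/K_k)A_Rr$. Now let $\beta_k=\E[A_R(o-y)]/\pi_k$, evaluated after step $k$, and let $\beta_{T+1}=A(o-h)$. Since $\pi_k=(1-1/K_k)\pi_{k+1}$, we obtain
\[
\beta_k=\frac12\beta_{k+1}-\frac{\E\eta_k}{\pi_k}.
\]
We have $\norm{\beta_{T+1}}_\infty\le N$, and the definition of $x$ gives $\beta_1=A(o-x(o))$. Therefore
\[
\norm{A(o-x(o))}_\infty\le N2^{-T}+4\sum_{k=1}^T2^{-k}(\rho_k+\E\varepsilon_k).
\]
The lemma follows because $N2^{-T}\le1$ and $\sum_k2^{-k}K_k^2\ln K_k$ converges.
\end{proof}

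\subsection{Runtime analysis}

Each step of Algorithm~1 solves a linear program and a convex quadratic program. To keep the numbers short, round $y'$ to multiples of $1/N$ after each step. This adds at most $1$ to $\norm{\eta_k}_\infty$, so Lemma~\ref{lem:bias} still holds. It remains to replace the expectation with a short average.

\begin{claim}
\label{claim:runtime}
Draw the coins for $s=8N^3$ runs, and fix them. Let $\hat x_i(o)$ be the average of the final $y_i$ over the runs whose final $R$ contains $i$ (or $1/2$ if there are none). Then $\hat x$ is impartial. With probability at least $1-e^{-N}$, we have $\norm{\hat x(o)-x(o)}_1\le1$ for all $o$ simultaneously.
\end{claim}

\begin{proof}
No run used for $\hat x_i$ reads $o_i$. Except with probability $e^{-s/8}$, there are at least $s/4$ such runs. Given which runs these are, their values for a fixed $o$ are independent with mean $x_i(o)$. By Hoeffding's inequality, their average is off by more than $1/N$ with probability at most $2e^{-4N}$. The total failure probability is at most $Ne^{-N^3}+2N2^Ne^{-4N}\le e^{-N}$.
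\end{proof}

Lemma~\ref{lem:bias} and Claim~\ref{claim:runtime} together prove Theorem~\ref{result:AE}.

\subsection{The bias of a learned predictor}

A predictor learned from $n$ samples typically has group errors of order $n^{-1/2}$. Our rule shows that the systematic part of this error, which would persist if the training were repeated, can be made much smaller.

\begin{corollary}
\label{cor:learning}
Let $\C$ consist of $m$ subsets of a feature space, with $\gamma_2\le\Gamma$ on every finite set of points. There is a learner with the following property. For every distribution over pairs $(i,o_i)$, its prediction $x_i$ on a fresh individual, given $n$ independent samples, satisfies
\[
\card{\E\big[\mathbf 1[i\in S]\,(o_i-x_i)\big]}\le O\Big(\frac{\Gamma\log2m}{n}\Big)\qquad\text{for all }S\in\C.
\]
The expectation is over both the samples and the fresh individual.
\end{corollary}

\begin{proof}
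Apply the rule to the $n$ samples together with the fresh individual, whose outcome is not needed for her own prediction. Repeated points do not increase $\gamma_2$. Algorithm~1 treats individuals symmetrically, so the $n+1$ terms of $(A(o-x))_S$ have the same expectation. Lemma~\ref{lem:bias} bounds their sum.
\end{proof}

\section{Impartiality and hereditary discrepancy}
\label{sec:disc}

Restricting to a subpopulation does not increase $\gamma_2$. So the upper bound in Theorem~\ref{result:disc} follows from Theorems~\ref{result:AE} and~\ref{thm:MNT}. For the lower bound, we use impartial rules to supply the steps of a walk on fractional colorings, a familiar device in discrepancy theory \cite{Bansal}.

\begin{theorem}
For every $\C$, we have $\herdisc(\C)\le(32\ln d+3)\imp(\C)$.
\end{theorem}

\begin{proof}
Let $E=\imp(\C)$. A subpopulation consisting of one member of a set shows that $E\ge1/2$. Fix $W\subseteq\X$, and start from a vertex $\chi$ of the polytope $\set{\chi\in[-1,1]^W:A_W\chi=0}$. At most $d$ of its coordinates differ from $\pm1$. Define $w_i=1-\card{\chi_i}$ and $\Phi=\sum_i\sqrt{w_i}$, so that initially $\Phi\le d$.

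We describe a step that shrinks $\Phi$. For $s\in(0,1)$, let $x^s$ be an impartial rule with error at most $E$ on the subpopulation $W_s=\set{i:w_i>s}$. We use one rule for each of the finitely many distinct sets $W_s$. Draw $o$ uniformly, and let
\[
g_i=\int_0^{w_i}\big(o_i-x_i^s(o)\big)\,ds.
\]
Then $\card{g_i}\le w_i$. Also $A_Wg=\int_0^1A_{W_s}(o-x^s)\,ds$, so $\norm{A_Wg}_\infty\le E$. The integrand defining $g_i$ does not change sign, and impartiality gives $\E\card{o_i-x_i^s}=1/2$. Hence, when $w_i>0$, the ratio $a_i=\card{g_i}/w_i$ has $\E a_i=1/2$ and $\E a_i^2\ge1/4$.

Replace $\chi$ by $\chi+g$ or $\chi-g$ with equal probability. Both lie in $[-1,1]^W$. The new $w_i$ is at most $w_i(1-a_i)$ for one choice and at most $w_i(1+a_i)$ for the other. Since
\[
\tfrac12\big(\sqrt{1-a}+\sqrt{1+a}\big)\le1-a^2/8\qquad\text{for }a\in[0,1],
\]
the new potential has expectation at most $\frac{31}{32}\Phi$. Fix a choice of $o$ and of the sign that achieves this bound.

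After $\lceil32\ln d\rceil$ steps, $\sum_iw_i\le\Phi\le1$. Rounding $\chi$ to its signs gives a coloring of $W$ with discrepancy at most $\lceil32\ln d\rceil E+1\le(32\ln d+3)E$.
\end{proof}

The lower bound extends to randomized rules. The mean of such a rule is impartial, and its multi-AE error is at most the expected error of the rule.

\section{Impartial calibration and multicalibration}
\label{sec:cal}

We now prove Theorem~\ref{result:cal}. Averaging over coins does not preserve calibration, so the upper bounds need other methods. We begin with a single group.

\subsection{Calibration on one group}

We round the average of the others' outcomes to a grid of width about $1/\sqrt N$. The rounding must treat the ones and the zeros alike, although no individual knows which she is. Following the idea of \cite{AFGHIS}, define
\[
s_i=\sum_{j\ne i}j\,o_j+\card{\set{j<i:o_j=0}}.
\]

\begin{lemma}
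Let $J=\lceil\sqrt N\rceil$ and $k_i=\sum_{j\ne i}o_j$. The impartial rule
\[
x_i=\min\set{1,\ \frac JN\Big\lfloor\frac{k_i+(s_i\bmod J)}{J}\Big\rfloor}
\]
has multicalibration error at most $6J$ on $\C=\set{\X}$, for every $o$.
\end{lemma}

\begin{proof}
Let $P=\sum_jj\,o_j$. If $o_i=0$, then $s_i=P+\card{\set{j<i:o_j=0}}$. If $o_i=1$, then $s_i=P-1-\card{\set{j<i:o_j=1}}$. So $s_i$ runs through consecutive integers on the zeros, and also on the ones.

Write $k=\sum_jo_j=aJ+b$ with $1\le b\le J$. The floor is always $a$ or $a+1$. It is $a+1$ for exactly $b$ residues of $s_i$ if $o_i=0$, and for exactly $b-1$ residues if $o_i=1$. Each of the two resulting values $v$ has $\card{k-Nv}\le J$.

Let $f=b/J$ for the upper value and $f=1-b/J$ for the lower. The number $n_1$ of ones receiving $v$ is within $N/J+J\le2J$ of $fk$. The number $n_0$ of zeros receiving $v$ is within $J$ of $f(N-k)$. Thus each of the two values contributes
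\[
\card{(1-v)n_1-vn_0}\le f\card{k-Nv}+2J\le3J.\qedhere
\]
\end{proof}

\subsection{Multicalibration on any collection}

\begin{lemma}
For every $\C$, some deterministic impartial rule has multicalibration error $O(N^{2/3}+\sqrt{N\log m})$ on every $o$.
\end{lemma}

\begin{proof}
Let $L=\lceil N^{1/3}\rceil$ and $\Lambda=\set{0,1/L,\dots,1}$. Consider the $H=m2^{L+1}$ tests $c(i,v)=\mathbf 1[i\in S]\,\sigma_v$, where $S\in\C$ and $\sigma\in\set{\pm1}^\Lambda$. For predictions in $\Lambda$, the multicalibration error equals $\max_c\sum_ic(i,x_i)(o_i-x_i)$.

First we recall the online forecaster \cite{GJNPR,NRRX}, which chooses a distribution $\mu_i$ on $\Lambda$ as a function of $o_1,\dots,o_{i-1}$. Run exponential weights on the tests, with gains $\E_{v\sim\mu_i}[c(i,v)(o_i-v)]$. Let $U(v)\in[-1,1]$ be the weighted average of $c(i,v)$ at step $i$. If $U(0)\le0$, let $\mu_i$ be concentrated at $0$. Otherwise, if $U(1)\ge0$, let it be concentrated at $1$. In the remaining case, $U$ changes sign between two adjacent grid points, and we mix them so that $\E_{\mu_i}U=0$. In every case, $\E_{\mu_i}[U(v)(o_i-v)]\le1/L$ for both values of $o_i$. The regret bound for exponential weights gives, for every $o$ and $c$,
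\begin{equation}
\label{eq:online}
\sum_i\E_{v\sim\mu_i}[c(i,v)(o_i-v)]\le N/L+\sqrt{2N\ln H}.
\end{equation}

Next we round, as in \cite{BNW}. For each pair $(i,o_{-i})$, draw $x_i(o_{-i})$ from $\mu_i$, independently of all other pairs. Every result of these draws is an impartial rule. Call $o$ \emph{bad} if, for some $c$, the sum $\sum_ic(i,x_i)(o_i-x_i)$ exceeds its mean by more than $\tau=\sqrt{2N\ln(e(N+1)H)}$. By Hoeffding's inequality, $o$ is bad with probability at most $1/(e(N+1))$.

This event shares draws only with the events for the $N$ neighbors of $o$ in the cube. By the symmetric Lov\'asz local lemma, with positive probability no $o$ is bad. Fix such draws. By \eqref{eq:online}, the error on every $o$ is at most $N/L+2\tau$.
\end{proof}

\subsection{Lower bounds}

Divide the population into $L$ blocks of $n\ge16$ individuals, and let $w=1/\sqrt n$. Outcomes are independent, with mean $p_b$ in block $b$. The values $p_b\in[1/4,3/4]$ are at least $w$ apart. Let $B_v\in\R^L$ be the vector whose entry at $b$ is the sum of $o_i-v$ over the members of block $b$ with $x_i=v$.

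\begin{lemma}
\label{lem:lower}
Every impartial rule, randomized or not, satisfies $\E\sum_v\norm{B_v}\ge L\sqrt n/384$.
\end{lemma}

\begin{proof}
Let $Z_b$ be the sum of $o_j-p_b$ over block $b$, and let $\phi$ clip a real number to $[-1,1]$. Writing $u=p_b-v$, define the test
\[
\psi(b,v)=\begin{cases}u/w+\phi(wZ_b)/8&\text{if }\card{u}\le w,\\ w/u&\text{if }\card{u}>w.\end{cases}
\]
For any $v$, at most three blocks fall under the first case. By the spacing of the $p_b$,
\[
\sum_b\psi(b,v)^2\le3(9/8)^2+2\sum_{j\ge1}j^{-2}<9.
\]
Let $b(i)$ be the block of $i$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:test}
\sum_i\psi(b(i),x_i)(o_i-x_i)\le3\sum_v\norm{B_v}.
\end{equation}

We show that each term on the left has expectation at least $w/128$. Fix $i$ in block $b$, and condition on $o_{-i}$ and on the coins of the rule. By impartiality, this fixes $x_i$ and $u=p_b-x_i$. If $\card{u}>w$, the conditional expectation is $w$. Otherwise it is
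\[
\frac{u^2}{w}+\frac u8\E[\phi(wZ_b)]+\frac18\operatorname{Cov}\big(\phi(wZ_b),o_i\big)
\ \ge\ -\frac w{256}+\frac18\operatorname{Cov}\big(\phi(wZ_b),o_i\big).
\]
The covariance is nonnegative because $\phi$ is nondecreasing. Let $\mathcal E$ be the event that the other members of the block contribute at most $\sqrt n-1$ to $Z_b$ in absolute value. On $\mathcal E$ no clipping occurs, so the covariance equals $p_b(1-p_b)w\ge3w/16$.

Thus, for any $u$, the conditional expectation is at least $-w/256+(3w/128)\mathbf 1[\mathcal E]$. Since $n\ge16$, Chebyshev's inequality gives $\Pr[\mathcal E]\ge1/2$. So each of the $Ln$ terms in \eqref{eq:test} has expectation at least $w/128$, which proves the lemma.
\end{proof}

Taking $L=1$ and $n=N$ gives the lower bound $\Omega(\sqrt N)$ for one group.

For multicalibration, take the largest $L$ with $4L^3\le N$. Set $n=4L^2$ and $p_b=1/4+b/(2L)$ for $b=1,\dots,L$. Any remaining individuals belong to no set. There is a multiset of $O(L^2)$ vectors $\sigma\in\set{\pm1}^L$ whose coordinates are uniform and four-wise independent \cite{ABI}. For each $\sigma$, include two sets in $\C$: the union of the blocks with $\sigma_b=1$, and the union of those with $\sigma_b=-1$.

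For fixed $B$ and random $\sigma$, the variable $Y=\ip{\sigma,B}$ has $\E Y^2=\norm{B}^2$ and $\E Y^4\le3\norm{B}^4$. H\"older's inequality gives $\E\card{Y}\ge\norm{B}/\sqrt3$. Hence the multicalibration error is at least
\[
\frac12\E_\sigma\sum_v\card{\ip{\sigma,B_v}}\ge\frac1{2\sqrt3}\sum_v\norm{B_v}.
\]
By Lemma~\ref{lem:lower}, its expectation is $\Omega(L^2)=\Omega(N^{2/3})$. This completes the proof of Theorem~\ref{result:cal}.

On these instances, $p^*$ has expected error at most $\sum_b\E\card{Z_b}\le L\sqrt n/2$, so it is optimal up to a constant factor. In contrast, predicting the average outcome of the rest of one's block gives multi-AE error zero.

\section{Impartial correction preserves accuracy}
\label{sec:accuracy}

Algorithm~1 makes the smallest change that meets its tolerance. If the tolerance is large enough to admit the vector $y^\dagger$ in \eqref{eq:witness}, then this change cannot increase the squared error by much.

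\begin{proof}[Proof of Theorem~\ref{result:accuracy}]
Run Algorithm~1 from $h$, with $\rho_k=6K_k^2\gamma_2\ell_k$ and $\ell_k=\ln(36K_k^2mN)$. Lemma~\ref{lem:bias} bounds the multi-AE error by $O(\gamma_2\log(mN))$.

Consider step $k$, and apply Lemma~\ref{lem:absorb} with $t=\ln N$. With probability at least $1-1/N$, the vector $y^\dagger$ lies in the convex set onto which the algorithm projects $y$. Restrict all vectors to $R'$, and write $r=o-y$ and $s=y'-y$. The projection inequality $\ip{s,y^\dagger-y'}\ge0$ gives
\[
\ip{s,r}\ge2\norm{s}^2-\ip{s,\delta\circ r}\ge2\norm{s}^2-\norm{s}\norm{\delta}.
\]
The change in squared error on $R'$ is therefore
\[
\norm{r-s}^2-\norm{r}^2\le-3\norm{s}^2+2\norm{s}\norm{\delta}\le\norm{\delta}^2/3\le3K_k^2d\ell_k.
\]
In the remaining event, of probability at most $1/N$, the change is at most $N$.

Let $Q_k=\E\big[\sum_{i\in R}(o_i-y_i)^2\big]/\pi_k$, evaluated after step $k$, and let $Q_{T+1}=\norm{o-h}^2$. Removing $F$ multiplies the expected sum by $1-1/K_k$. Since $\pi_k\ge1/2$, we get
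\[
Q_k\le Q_{k+1}+2(3K_k^2d\ell_k+1).
\]
By Jensen's inequality, $\norm{x(o)-o}^2\le Q_1$. The first claim follows from $\sum_kK_k^2=O(\log^5N)$.

If the outcomes are independent, then $x_i$ is independent of $o_i$. Hence $\E(x_i-o_i)^2=\E(x_i-p_i^*)^2+p_i^*(1-p_i^*)$. The same identity holds for $h$, and subtracting gives the second claim.
\end{proof}

A cost of order $d$ cannot be avoided in general. Take $d$ disjoint groups of $n$ fair coins, with $h=p^*\equiv1/2$, and let $n$ grow. In each group, a rule with multi-AE error $o(\sqrt n)$ must make $\sum_i(x_i-\frac12)$ track $\sum_i(o_i-\frac12)$, whose second moment is $n/4$. By Cauchy--Schwarz, $\E\norm{x-p^*}^2\ge(1/4-o(1))\,d$.

\begin{thebibliography}{99}

\bibitem{AFGHIS} G.~Aggarwal, A.~Fiat, A.~Goldberg, J.~Hartline, N.~Immorlica, and M.~Sudan. Derandomization of auctions. \emph{STOC}, 2005.

\bibitem{AM} A.~El Alaoui and M.~Mahoney. Fast randomized kernel ridge regression with statistical guarantees. \emph{NIPS}, 2015.

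\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J.~Algorithms}, 1986.

\bibitem{Bansal} N.~Bansal. Constructive algorithms for discrepancy minimization. \emph{FOCS}, 2010.

\bibitem{BNW} O.~Ben-Zwi, I.~Newman, and G.~Wolfovitz. Hats, auctions and derandomization. \emph{Random Structures \& Algorithms}, 2015.

\bibitem{dCMT} G.~de Clippel, H.~Moulin, and N.~Tideman. Impartial division of a dollar. \emph{J.~Economic Theory}, 2008.

\bibitem{CLNR} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

\bibitem{CLNR2} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem{Dagan} Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. arXiv:2406.13668, 2024.

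\bibitem{FV} D.~Foster and R.~Vohra. Asymptotic calibration. \emph{Biometrika}, 1998.

\bibitem{GMS} R.~Ghuge, V.~Muthukumar, and S.~Singla. Improved and oracle-efficient online $\ell_1$-multicalibration. arXiv:2505.17365, 2025.

\bibitem{GCC} I.~Gibbs, J.~Cherian, and E.~Cand\`es. Conformal prediction with conditional guarantees. \emph{J.~Royal Statistical Society B}, 2025.

\bibitem{GJNPR} V.~Gupta, C.~Jung, G.~Noarov, M.~Pai, and A.~Roth. Online multivalid learning: means, moments, and prediction intervals. \emph{ITCS}, 2022.

\bibitem{HLW} D.~Haussler, N.~Littlestone, and M.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 1994.

\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~P.~Kim, O.~Reingold, and G.~N.~Rothblum. Calibration for the (computationally-identifiable) masses. arXiv:1711.08513, 2017.

\bibitem{MNT} J.~Matou\v{s}ek, A.~Nikolov, and K.~Talwar. Factorization norms and hereditary discrepancy. \emph{International Mathematics Research Notices}, 2020.

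\bibitem{MN} S.~Muthukrishnan and A.~Nikolov. Optimal private halfspace counting via discrepancy. \emph{STOC}, 2012.

\bibitem{NTZ} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. \emph{STOC}, 2013.

\bibitem{NRRX} G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. \emph{ICML}, 2025.

\bibitem{NR} G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem{Oakes} D.~Oakes. Self-calibrating priors do not exist. \emph{J.~American Statistical Association}, 1985.

\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.

\end{thebibliography}

\end{document}
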